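# Sharp Equivariance Error of SO(3) Needlet Convolution

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the worst-case rotation equivariance error of needlet convolution with shrinkage. For signals in $\mathbb W_p^s(\mathbb S^2)$ with $s>2/p$, Yi et al. (2022) bounded this error by $C2^{-(J_0+1)s}$, where $J_0$ is the low-pass scale. We prove matching upper and lower bounds, jointly in the scale, the bandwidth and the threshold, for all $1\le p\le\infty$ and all $s>(2/p-1)_+$. The optimal threshold-free rate is $2^{-2rJ_0}$ with $r=s-(2/p-1)_+$, which is strictly faster throughout the earlier range. With the universal threshold on $N$ coefficients and a fixed $J_0$, the error has exact order $(\log N/N)^{2r/(2r+3)}$. For large thresholds, it is governed by a sharp inequality for the largest spherical harmonic coefficients of an $L_p$ function, with transitions at $p=4/3$ and $p=6/5$. The results cover soft and hard thresholding, and the lower bounds hold even on average over rotations. We also give a depth-independent bound for stacked layers, and the sharp dependence on depth for small thresholds.

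## 1. Introduction

Panoramic images, molecular potentials and sky maps are functions on a sphere whose orientation is often arbitrary. Spherical CNNs (Cohen et al., 2018; Esteves et al., 2018) therefore use convolutions that commute with rotations. Their activations usually commute with rotations only approximately. For activations applied to spatial samples, the discrepancy comes from aliasing. It has been measured on the sphere (Cobb et al., 2021; Mulder et al., 2026) and bounded for circular signals (de Haan et al., 2021).

The Needlet approximate Equivariance Spherical CNN (NES) of Yi et al. (2022) works in the frequency domain instead. It applies soft thresholding to each high-pass coefficient. Entrywise thresholding depends on the choice of axes. Cammarota & Marinucci (2015) showed that it destroys the isotropy of Gaussian fields, while Le Gia et al. (2020) showed that shrinking each degree as a block preserves isotropy. The main theorem of Yi et al. controls the loss for NES: if $f\in\mathbb W_p^s(\mathbb S^2)$ and $s>2/p$, then
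$$\mathcal E(f)\le C\,2^{-(J_0+1)s}.\tag{1}$$
We know of no later improvement of (1), and of no lower bound. Its proof compares the error with the entire high-pass energy, so the estimate involves neither the threshold nor the bandwidth.

This paper finds the true order of the error in all of these parameters. Raising the exponent in (1) needs only a Sobolev embedding. The main work is to identify the role of the threshold and to show that every resulting regime is attained.

The upper bound rests on a sharp estimate for the energy of any $n$ standard harmonic coefficients of an $L_p$ function. For $n=1$, it reduces to the exponents of Sogge (1986). For general $n$, we derive it from the pointwise estimates of Casarino et al. (2019). The lower bound uses superpositions of zonal or sectoral harmonics, the two families that saturate Sogge's estimates. Their coefficients exceed the threshold in one orientation and fall below it after a typical rotation.

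## 2. Needlet Shrinkage Framework

### 2.1. Multi-scale Needlet Windows

The surface measure $\mu$ on $\mathbb S^2$ and the Haar measure $dR$ on SO(3) have total mass one. Let $Y_{\ell m}$ be the standard complex spherical harmonics, orthonormal for $\mu$, and let $\widehat f_\ell=(\langle f,Y_{\ell m}\rangle)_{|m|\le\ell}$ be a column vector. The rotated signal $L_Rf=f(R^{-1}\cdot)$ has coefficients $D^\ell(R)\widehat f_\ell$, where $D^\ell(R)$ is the unitary Wigner matrix. Signals and filters are real-valued. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and put $\|f\|_{\mathbb W_p^s}=\|(1-\Delta)^{s/2}f\|_p$.

Fix a low-pass scale $J_0\ge1$, put $L=2^{J_0-1}$, and fix a bandwidth $B\ge2L$. The needlet transform multiplies $\widehat f_\ell$ by a real low-pass window $h^0_\ell$ and real high-pass windows $h_\ell^\nu$, $\nu\ge1$. We assume that, for $\ell\le B$,
$$\sum_{\nu\ge0}(h^\nu_\ell)^2=1,\qquad h^0_\ell=1\ \ (\ell\le L/4),\qquad h^0_\ell=0\ \ (\ell\ge L),\tag{2}$$
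and that at most three high-pass windows are nonzero at each degree. The tight needlets used in NES (Wang & Zhuang, 2020) have these properties. Their windows are $\widehat\alpha(\xi_\ell/2^{J_0})$ and $\widehat{\beta^i}(\xi_\ell/2^j)$, with $i=1,2$, $j\ge J_0$ and $\xi_\ell=\sqrt{\ell(\ell+1)}$.

### 2.2. Needlet Convolution with Shrinkage

The high-pass coefficients of the convolution of $f$ with a filter $\phi$ are the matrices
$$X_\ell^\nu=h_\ell^\nu\,\widehat f_\ell\,\widehat\phi_\ell^{\,\dagger},\qquad\nu\ge1 .$$
We call $(f,\phi)$ *normalized* if $\|f\|_{\mathbb W_p^s}\le1$ and $\max_{\ell\le B}\|\widehat\phi_\ell\|\le1$. This maximum is also the quantity through which the filter enters the proof of (1).

**Threshold Rules.** Fix $\kappa\ge1$. A *threshold rule of level $\lambda>0$* is a Borel map $\eta:\mathbb C\to\mathbb C$ such that
$$\eta(z)=0\ \text{ for }|z|\le\lambda,\qquad|\eta(z)-z|\le\kappa\lambda\ \text{ for all }z.\tag{3}$$
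These are versions of the thresholding and bounded shrinkage properties of Johnstone & Silverman (2004). The NES activation $\mathrm{Shr}(x)=\mathrm{sgn}(x)(|x|-\lambda)_+$ satisfies (3) with $\kappa=\sqrt2$, whether it acts on the modulus or separately on real and imaginary parts. So does hard thresholding.

With $\eta$ acting entrywise, define
$$d(f,R)=\sum_{\ell=0}^B\sum_{\nu\ge1}\big\|\eta\big(D^\ell(R)X_\ell^\nu\big)-D^\ell(R)\,\eta(X_\ell^\nu)\big\|^2,$$
$$\mathcal E(f)=\sup_Rd(f,R),\qquad\overline{\mathcal E}(f)=\int d(f,R)\,dR .$$
For $\eta=\mathrm{Shr}$, the quantity $\mathcal E(f)$ is the error in (1).

### 2.3. Sharp Rotation Equivariance Error

**Rate Function.** Put
$$\gamma=(1/p-1/2)_+,\qquad r=s-2\gamma .$$
For integers $1\le n\le K$, let
$$Z(n,K)=\begin{cases}n^{4\gamma},&p>4/3,\\ n\sqrt{\log(eK/n)},&p=4/3,\\ nK^{4\gamma-1},&p<4/3,\end{cases}\qquad M(n,K)=\max\{n^{2\gamma}K^\gamma,\,Z(n,K)\}.$$
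The numbers $\tau_n=L^{-s}\sqrt{M(n,L)/n}$ satisfy $\tau_1\ge\dots\ge\tau_L=L^{-r-1/2}$. Let $n(\lambda)=\#\{1\le n\le L:\tau_n\ge\lambda\}$, which is evaluated in Table 1. Define
$$\Phi_0(\lambda)=\min\big\{\lambda^2B^3,\ \lambda^{4r/(2r+3)},\ L^{-2r}\big\},\qquad
\Phi(\lambda)=\begin{cases}\Phi_0(\lambda),&\lambda\le\tau_L,\\ \lambda^2n(\lambda),&\lambda>\tau_L.\end{cases}$$
All constants below, including those implicit in $\lesssim$ and $\asymp$, depend only on $s,p,\kappa$.

**Theorem 2.1.** *Let $1\le p\le\infty$ and $s>(2/p-1)_+$. There are constants $c_1,\dots,c_4>0$ such that, for every $J_0\ge1$, every $B\ge2^{J_0}$ and every threshold rule of any level $\lambda>0$,*
$$c_1\Phi(c_2\lambda)\ \le\ \sup\overline{\mathcal E}(f)\ \le\ \sup\mathcal E(f)\ \le\ c_3\Phi(c_4\lambda),\tag{4}$$
*where the suprema run over normalized pairs $(f,\phi)$. Moreover, every normalized pair satisfies*
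$$\mathcal E(f)\lesssim\Phi_0(\lambda)\lesssim2^{-2rJ_0},\tag{5}$$
*and both suprema have exact order $2^{-2rJ_0}$ when $\lambda=\tau_L/c_2$.*

The proof is in Appendices D and E. If $s>2/p$, then $s>4\gamma$ and hence $2r>s$. Thus (5) strictly improves (1) in every case, and it doubles the exponent when $p\ge2$. The weaker hypothesis $r>0$ is necessary for decay in $J_0$ that is uniform in $\lambda$ (Appendix E).

If $\|f\|_{\mathbb W_p^s}\max_{\ell\le B}\|\widehat\phi_\ell\|\le A$, rescaling gives $\mathcal E(f)\le c_3A^2\Phi(c_4\lambda/A)$. The upper bounds also allow a different filter for each pass. The lower bound concerns the worst normalized pair, which may depend on the parameters. Its filter can be taken smooth and supported in any given cap. Indeed, no nonzero spherical polynomial vanishes on a cap, so such filters realize the coefficients of every real filter up to degree $B$.

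**Network Architecture.** A layer that decomposes, filters, shrinks and reconstructs acts at degree $\ell$ by
$$X\longmapsto(h_\ell^0)^2XW_\ell^0+\sum_{\nu\ge1}h_\ell^\nu\,\mathrm{Shr}(h_\ell^\nu XW_\ell^\nu).\tag{6}$$
Consider $Q$ such layers, each with its own weights of operator norm at most one. The first is an $\mathbb S^2$ layer, with input $\widehat f_\ell$ and row vectors $W^\nu_\ell$. The others are SO(3) layers, with square matrices $W_\ell^\nu$. Let $F_\ell$ be their composition. Define $\mathcal E_Q(f)$ and $\overline{\mathcal E}_Q(f)$ as the supremum and the mean over $R$ of
$$\sum_{\ell\le B}\|F_\ell(D^\ell(R)\widehat f_\ell)-D^\ell(R)F_\ell(\widehat f_\ell)\|^2 .$$

**Theorem 2.2.** *Let $s,p,J_0,B$ be as in Theorem 2.1. There is a constant $c>0$ such that, for all $Q\ge1$ and $\lambda>0$,*
$$\Phi(cQ\lambda)\lesssim\sup\overline{\mathcal E}_Q(f)\le\sup\mathcal E_Q(f)\lesssim\Phi_0(Q\lambda),$$
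*where the suprema run over these networks and over $\|f\|_{\mathbb W_p^s}\le1$. In particular, the error is $O(2^{-2rJ_0})$ uniformly in depth, and both suprema have exact order $\Phi_0(Q\lambda)$ when $cQ\lambda\le L^{-r-1/2}$.*

The proof is in Appendix F. Spectral pooling only discards degrees, so it preserves the upper bound.

## 3. Examples

### 3.1. Universal Threshold

**Setup.** NES uses $\lambda=\sigma\sqrt{2\log N/N}$, the universal threshold of Donoho & Johnstone (1994). Take $N\asymp B^3$ to be the number of high-pass coefficients.

**Results.** By (5),
$$\mathcal E(f)\lesssim\min\Big\{\sigma^2\log N,\ \Big(\frac{\sigma^2\log N}{N}\Big)^{2r/(2r+3)},\ 2^{-2rJ_0}\Big\}.$$
By (4), this order is attained whenever $c_2\lambda\le L^{-r-1/2}$. For fixed $\sigma$ and $J_0$, the middle term is therefore the exact rate as $B\to\infty$. Increasing the resolution alone drives the error to zero, whereas (1) stays constant in this limit.

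### 3.2. Large Thresholds

**Setup.** Let $\lambda>\tau_L$, $u=(\lambda L^s)^{-1}$ and $1/p+1/q=1$. The condition $\tau_n\ge\lambda$ reads $M(n,L)/n\ge u^{-2}$.

**Results.** Solving for $n$ gives Table 1.

*Table 1. The count $n(\lambda)$ in $\Phi(\lambda)=\lambda^2n(\lambda)$.*

| Range of $p$ | $n(\lambda)$ is the integer part of |
|---|---|
| $2\le p\le\infty$ | $u^2$ |
| $4/3<p<2$ | $\max\{u^qL^{(q-2)/4},\ u^{2q/(4-q)}\}$ |
| $p=4/3$ | $\max\{u^4L^{1/2},\ L\exp(1-u^{-4})\}$ |
| $6/5<p<4/3$ | $u^qL^{(q-2)/4}$ |
| $1\le p\le6/5$ | $0$ |

For $p\ge2$, the rate stays of order $L^{-2s}$ up to $\lambda=L^{-s}$. For $6/5<p<2$, there is an intermediate range in which it decays. In all cases, the error vanishes once $\lambda$ exceeds a constant multiple of $\tau_1\asymp L^{-s+\max\{\gamma/2,\,2\gamma-1/2\}}$.

## 4. Conclusion

We have determined the worst-case equivariance error of a needlet shrinkage layer over Sobolev balls, up to constant factors in the error and in the threshold. The order is the same for all rules satisfying (3), so it cannot be improved by exchanging one entrywise threshold rule for another. For small thresholds, $Q$ layers have the same order of error as one layer with threshold $Q\lambda$.

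## A. Estimates for Spherical Harmonics

Let $\mathbf o$ be the north pole, $\theta$ the colatitude, and $q$ the exponent conjugate to $p$. A *zonal* function depends only on $\theta$. In our normalization,
$$Y_{\ell0}=\sqrt{2\ell+1}\,P_\ell(\cos\theta),\qquad\overline{Y_{\ell m}}=(-1)^mY_{\ell,-m},\qquad\sum_m|Y_{\ell m}|^2=2\ell+1 .$$

**Pointwise Bounds.** Put $a_{\ell m}=\sqrt{1-m^2/(\ell+1/2)^2}$. Casarino et al. (2019, Sections 1 and 3, with $\epsilon=1/2$) prove that
$$|Y_{\ell m}(x)|\lesssim\big(\omega_{\ell m}+|x_3^2-a_{\ell m}^2|\big)^{-1/4},$$
where $\omega_{\ell m}=(1+\ell)^{-1}$ if $|m|>\ell/2$, and $\omega_{\ell m}=(1+|m|)^{4/3}(1+\ell)^{-2}$ if $|m|\le\ell/2$. In the second case $a_{\ell m}\ge\sqrt3/2$, so $|x_3^2-a_{\ell m}^2|\gtrsim\big||x_3|-a_{\ell m}\big|$. Since $x_3$ is uniformly distributed on $[-1,1]$, we obtain
$$\|Y_{\ell m}\|_\infty\lesssim\ell^{1/4}\quad(|m|>\ell/2),\qquad\mu\{|Y_{\ell m}|>t\}\lesssim t^{-4}\quad(|m|\le\ell/2).\tag{7}$$
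The second bound gives $\int_{|Y_{\ell m}|>T}|Y_{\ell m}|^2\,d\mu\lesssim T^{-2}$. We may thus fix an absolute constant $T$ with
$$\int_{|Y_{\ell m}|\le T}|Y_{\ell m}|^2\,d\mu\ge\tfrac12\qquad(|m|\le\ell/2).\tag{8}$$
In particular, $\|Y_{\ell0}\|_1\ge1/(2T)$. We also use Szegő (1975, Theorem 8.21.13): uniformly for $1/\ell\le\theta\le\pi/2$,
$$P_\ell(\cos\theta)=\sqrt{\frac2{\pi\ell\sin\theta}}\,\Big[\cos\big((\ell+\tfrac12)\theta-\tfrac\pi4\big)+O\big((\ell\theta)^{-1}\big)\Big].\tag{9}$$

**Frequency Localization.** Fix a real smooth function $\chi$ supported in $[1/8,4]$ and equal to one on $[1/4,2]$. For real $K\ge1$, let $V_K$ multiply degree $\ell$ by $\chi(\ell/K)$. Then, for $1\le p\le\infty$,
$$\|V_Kf\|_p\lesssim K^{-s}\|f\|_{\mathbb W_p^s},\qquad\|V_Kf\|_{\mathbb W_p^s}\lesssim K^s\|f\|_p.\tag{10}$$
Here is the standard argument. Cesàro means of order two on $\mathbb S^2$ are positive operators (Dai & Xu, 2013, Section 2.4), hence contractions on $L_p$. After three summations by parts, a finitely supported multiplier $(m_\ell)$ therefore has norm at most
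$$\sum_\ell\tbinom{\ell+2}2\,|m_\ell-3m_{\ell+1}+3m_{\ell+2}-m_{\ell+3}|.$$
For $m_\ell=\chi(\ell/K)\big((1+\ell(\ell+1))/K^2\big)^{\pm s/2}$, the differences are $O(K^{-3})$ and vanish for $\ell>4K$. This gives (10).

A polynomial $g$ of degree at most $4K$ satisfies $\|g\|_\infty\le(4K+1)\|g\|_2$. For $p<2$, the inequality $\|g\|_2^2\le\|g\|_p^p\|g\|_\infty^{2-p}$ then gives $\|g\|_2\lesssim K^{2\gamma}\|g\|_p$. This bound is trivial for $p\ge2$. Applying it to $V_{2^jK}f$ and summing over $j\ge0$ yields, for $r>0$,
$$\sum_{\ell\ge K/4}\|\widehat f_\ell\|^2\lesssim K^{-2r}\|f\|_{\mathbb W_p^s}^2.\tag{11}$$

## B. Energy of the Largest Coefficients

**Theorem B.1.** *Let $1\le n\le K$, and let $\Lambda$ be a set of at most $n$ indices $(\ell,m)$ with $\ell\le2K$. Then*
$$\sum_{\Lambda}|\widehat f_{\ell m}|^2\lesssim M(n,K)\,\|f\|_p^2 .$$
*If $|m|\le\ell/2$ throughout $\Lambda$, then $M$ can be replaced by $Z$.*

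*Proof.* For $p\ge2$ this is Bessel's inequality. Let $p<2$, so that $2\gamma=1-2/q$. By duality, it suffices to bound $\|g\|_q^2$ for $g=\sum_\Lambda c_{\ell m}Y_{\ell m}$ with $\sum|c_{\ell m}|^2=1$. Note that $\sum|c_{\ell m}|\le\sqrt n$. Write $g=g_1+g_2$, where $g_1$ contains the terms with $|m|>\ell/2$.

By (7), $\|g_1\|_\infty^2\lesssim nK^{1/2}$. Since $\|g_1\|_2\le1$,
$$\|g_1\|_q^2\le\|g_1\|_\infty^{4\gamma}\lesssim n^{2\gamma}K^\gamma .$$

For $g_2$, we have $\|g_2\|_\infty\le\sqrt{5nK}$, which settles $q=\infty$. By (7), each harmonic in $g_2$ satisfies $\int_G|Y_{\ell m}|\,d\mu\lesssim\mu(G)^{3/4}$ for every measurable set $G$. Taking $G=\{|g_2|>t\}$ gives $t\mu(G)\lesssim\sqrt n\,\mu(G)^{3/4}$. Together with Chebyshev's inequality, this shows that $\mu\{|g_2|>t\}\lesssim\min\{t^{-2},n^2t^{-4}\}$. Hence
$$\|g_2\|_q^q\lesssim\int_0^nt^{q-3}\,dt+n^2\int_n^{\sqrt{5nK}}t^{q-5}\,dt\lesssim\begin{cases}n^{q-2},&2<q<4,\\ n^2\log(eK/n),&q=4,\\ n^{q/2}K^{q/2-2},&4<q<\infty.\end{cases}$$
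In each case $\|g_2\|_q^2\lesssim Z(n,K)$. ∎

## C. Extremal Signals

Let $e_m$ be the coordinate vectors of $\mathbb C^{2\ell+1}$. For $\ell\ge1$, put $v_\ell=(e_{-\ell}+(-1)^\ell e_\ell)/\sqrt2$. This is the coefficient vector of the $L_2$-normalized sectoral harmonic $\mathrm{Re}(x_1+ix_2)^\ell$.

**Lemma C.1.** *There is $c_0>0$ such that the following hold for all integers $1\le n\le K$.*

*(a) There are a real $f$ with $\|f\|_{\mathbb W_p^s}\le1$ and at least $c_0n$ degrees $\ell\in[K,2K]$ at which $\widehat f_\ell=b_\ell e_0$, with $b_\ell$ real and $|b_\ell|\ge c_0K^{-s}\sqrt{Z(n,K)/n}$.*

*(b) If $p<2$, the same holds with $e_0$ replaced by $v_\ell$ and $Z(n,K)$ by $n^{2\gamma}K^\gamma$.*

*Proof.* By (10), it suffices to construct $f$ with $\|f\|_p\le1$ and without the factor $K^{-s}$. We then pass to a constant multiple of $K^{-s}V_Kf$.

(a) Write $Z=Z(n,K)$ and $I=\{K,\dots,K+n-1\}$. We first find $g=\sum_{\ell\in I}\epsilon_\ell Y_{\ell0}$, with $\epsilon_\ell\in[-1,1]$, such that
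$$\|g\|_q^2\gtrsim nZ.\tag{12}$$

*Case $p\ge2$.* Here the lemma is a weak form of the coefficient theorem of Nazarov (1997), and random signs $\epsilon_\ell$ suffice. By Khintchine's inequality and (8),
$$\mathbb E\|g\|_1\gtrsim\int\Big(\sum_IY_{\ell0}^2\Big)^{1/2}d\mu\ge n^{-1/2}\sum_I\|Y_{\ell0}\|_1\gtrsim\sqrt n .$$
Since $Z=1$ and $\|g\|_q\ge\|g\|_1$, some choice of signs gives (12).

*Case $p<2$.* Take $g=\sqrt K\sum_IP_\ell(\cos\theta)$. Bernstein's inequality gives $P_\ell(\cos\theta)\ge1-\ell\theta$, so $g\ge n\sqrt K/2$ for $\theta\le1/(4K)$. Thus $\|g\|_q^2\gtrsim n^2K^{4\gamma-1}$. This proves (12) when $q>4$. It also proves (12) when $q\le4$ and $K<8An$, where $A$ is a large absolute constant.

Suppose that $q\le4$ and $K\ge8An$. Let $A/K\le\vartheta\le1/(8n)$. For a fixed positive fraction of $\theta\in[\vartheta,2\vartheta]$, the phase $(K+\frac12)\theta-\frac\pi4$ is within $1/4$ of $2\pi\mathbb Z$. Since $n\theta\le1/4$, all the cosines in (9) with $\ell\in I$ are then at least $\cos\frac12$. For $A$ large, it follows that $g\gtrsim n\vartheta^{-1/2}$ on a part of this zone of measure $\gtrsim\vartheta^2$.

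If $q<4$, the choice $\vartheta=1/(8n)$ gives $\|g\|_q^2\gtrsim n^{3-4/q}=nZ$. If $q=4$, each zone with $\vartheta=2^{-j}/(8n)\ge A/K$, $j\ge0$, contributes $\gtrsim n^4$ to $\|g\|_4^4$. There are $\gtrsim\log(eK/n)$ such zones. This completes the proof of (12).

Now choose a real zonal $f$ with $\|f\|_p=1$ and $\langle f,g\rangle\ge\frac12\|g\|_q$. For $q<\infty$, take a multiple of $\mathrm{sgn}(g)|g|^{q-1}$. For $q=\infty$, take a multiple of $\mathrm{sgn}(g)\mathbf 1_{\{|g|\ge\|g\|_\infty/2\}}$. By (12) and Theorem B.1,
$$\sum_I|\widehat f_{\ell0}|\ge c\sqrt{nZ},\qquad\sum_I|\widehat f_{\ell0}|^2\le CZ.$$
Terms smaller than $\frac c2\sqrt{Z/n}$ contribute at most $\frac c2\sqrt{nZ}$ to the first sum. By the Cauchy–Schwarz inequality, there are at least $c^2n/(4C)$ other terms.

(b) Put $z=x_1+ix_2$, $k=\lceil n/2\rceil$ and
$$g=\mathrm{Re}\big[z^K(1+z+\dots+z^{k-1})^2\big].$$
Then $\|g\|_\infty\le k^2$. Recall that $\int|z|^j\,d\mu\asymp j^{-1/2}$ for $j\ge1$. Integrating first in longitude gives
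$$\|g\|_1\le\int|z|^K\sum_{j=0}^{k-1}|z|^{2j}\,d\mu\lesssim kK^{-1/2}.$$
Hence $\|g\|_p\lesssim k^{2-1/p}K^{-1/(2p)}$.

The coefficient of $z^{K+j}$ in the bracket is $j+1$ for $0\le j<k$. It is at least $k/2$ for at least $k/2$ values of $j$. Also $\|\mathrm{Re}\,z^\ell\|_2\asymp K^{-1/4}$ for $\ell\in[K,2K]$. At the selected degrees, $f=g/\|g\|_p$ therefore has $\widehat f_\ell=b_\ell v_\ell$ with
$$|b_\ell|\gtrsim k^{1/p-1}K^{1/(2p)-1/4}\asymp\sqrt{n^{2\gamma}K^\gamma/n}.\qquad∎$$

These examples also show that Theorem B.1 is sharp for all $p$, $n$ and $K$.

## D. Upper Bound of Rotation Equivariance Error

Let $(f,\phi)$ be normalized.

**Proof of (5).** By (3), the map $\rho(z)=z-\eta(z)$ satisfies $|\rho(z)|\le\kappa\min\{|z|,\lambda\}$. For a unitary $D$ and a square matrix $X$ of size $2\ell+1$,
$$\|\eta(DX)-D\eta(X)\|=\|\rho(DX)-D\rho(X)\|\le2\kappa\min\{\|X\|,\lambda(2\ell+1)\}.$$
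Summing over the at most three active passes and using (2) gives the first inequality in
$$\mathcal E(f)\lesssim\sum_{L/4<\ell\le B}\min\{\|\widehat f_\ell\|^2,\lambda^2\ell^2\}\lesssim\Phi_0(\lambda).\tag{13}$$
For the second, the sum is clearly $O(\lambda^2B^3)$. By (11), it is also $O(L^{-2r})$, and it is $O(\lambda^2K^3+K^{-2r})$ for every $K\ge1$. If $\lambda\le1$, take $K=\lambda^{-2/(2r+3)}$. If $\lambda>1$, the middle term of $\Phi_0$ exceeds $L^{-2r}$. ∎

**Proof of the upper bound in (4).** Let $f_1^*\ge f_2^*\ge\cdots$ be the decreasing rearrangement of the numbers $|\widehat f_{\ell m}|$ with $\ell>L/4$. Cover these degrees by the intervals $[K/4,2K]$ with $K=2^jL$, $j\ge0$, and apply Theorem B.1 to each $V_Kf$. We have $M(n,2^jL)\le2^{4\gamma j}M(n,L)$. So (10) gives, for $n\le L$ and some constant $C_*\ge1$,
$$\sum_{k\le n}(f_k^*)^2\le C\sum_{j\ge0}2^{-2rj}L^{-2s}M(n,L)\le C_*^2\,n\tau_n^2.\tag{14}$$

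Put $c_4=1/C_*$. If $c_4\lambda\le\tau_L$, the claim follows from (13), because $\Phi_0(\lambda)\le C_*^2\Phi_0(c_4\lambda)$.

Otherwise $n=n(c_4\lambda)<L$ and $C_*\tau_{n+1}<\lambda$. Then (14) gives $\sum_{k\le n+1}(f^*_k)^2<(n+1)\lambda^2$, and in particular $f_{n+1}^*<\lambda$. Consequently
$$\sum_{k:\,f_k^*>\lambda}(f_k^*)^2\le2n\lambda^2,$$
where the sum is empty if $n=0$.

Every entry in row $m$ of $X_\ell^\nu$ has modulus at most $|\widehat f_{\ell m}|$. The squared moduli in that row, summed over all passes, total at most $|\widehat f_{\ell m}|^2$. Since $|\eta(z)|\le(1+\kappa)|z|\mathbf 1_{\{|z|>\lambda\}}$, we obtain
$$\sum_{\ell,\nu}\|\eta(X_\ell^\nu)\|^2\le2(1+\kappa)^2n\lambda^2 .$$
The same bound holds for $D^\ell(R)X^\nu_\ell$, because $(L_Rf,\phi)$ is also normalized. Therefore $\mathcal E(f)\le8(1+\kappa)^2n\lambda^2\lesssim\Phi(c_4\lambda)$. ∎

## E. Lower Bound of Rotation Equivariance Error

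The mean error $\overline{\mathcal E}(f)$ is the sum, over all columns $y$ of all the matrices $X^\nu_\ell$, of
$$\delta_\ell(y)=\int\|\eta(D^\ell(R)y)-D^\ell(R)\eta(y)\|^2\,dR .$$

**Lemma E.1.** *Let $\eta$ satisfy (3).*

*(a) If $\ell\ge1$ and $a\ge8\kappa\lambda$, there is $t\in(0,a]$ with $\delta_\ell(te_0)\gtrsim\min\{a^2,\lambda^2\ell\}$.*

*(b) There is $\ell_0=\ell_0(\kappa)$ such that $\delta_\ell(4\kappa\lambda v_\ell)\ge\lambda^2/2$ for all $\ell\ge\ell_0$.*

*Proof.* (a) By the addition theorem, $w=D^\ell(R)e_0$ has entries $w_m=\overline{Y_{\ell m}(R\mathbf o)}/\sqrt{2\ell+1}$. The point $R\mathbf o$ has distribution $\mu$, and
$$\delta_\ell(te_0)=\sum_m\int|\eta(tw_m)-\eta(t)w_m|^2\,dR .$$

Suppose first that $\sqrt{2\ell+1}\ge2\kappa T$. Take $t=\min\{a,\lambda\sqrt{2\ell+1}/T\}$. Then $t\ge2\kappa\lambda$, so $|\eta(t)|\ge t/2$. Moreover, $\eta(tw_m)=0$ whenever $|Y_{\ell m}(R\mathbf o)|\le T$. At least $\ell$ orders satisfy $|m|\le\ell/2$, so (8) gives
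$$\delta_\ell(te_0)\ge\frac{t^2}4\cdot\frac{\ell}{2(2\ell+1)}\ge\frac{t^2}{24}.$$

Only finitely many degrees remain, and for these we need $\delta_\ell(te_0)\gtrsim\lambda^2$. Since $w_0=P_\ell(\mathbf o\cdot R\mathbf o)$ is continuous and takes the values $0$ and $1$, the set $G=\{R:\frac14\le w_0\le\frac12\}$ has Haar measure $|G|>0$. Put $\psi(t)=\mathrm{Re}\,\eta(t)/t$ and $b=8\kappa\lambda$. The function $\psi$ is bounded, vanishes on $(0,\lambda]$, and is at least $1/2$ on $[2\kappa\lambda,\infty)$. For $R\in G$,
$$\int_\lambda^b\big(\psi(t)-\psi(tw_0)\big)\frac{dt}t=\int_{bw_0}^b\psi(t)\frac{dt}t\ge\frac{\log2}2 .$$
By Fubini's theorem, some $t\in(\lambda,b)$ satisfies
$$\int_G|\psi(t)-\psi(tw_0)|\,dR\ge\frac{|G|\log2}{2\log(8\kappa)}.$$
On $G$ we have $|\eta(tw_0)-\eta(t)w_0|\ge\frac\lambda4|\psi(tw_0)-\psi(t)|$. The Cauchy–Schwarz inequality finishes the proof of (a).

(b) Let $\beta$ be the angle between $\mathbf o$ and $R\mathbf o$. The extreme columns of the Wigner matrix satisfy the classical formula
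$$|D^\ell_{m,\pm\ell}(R)|^2=\binom{2\ell}{\ell+m}\Big(\frac{1\pm\cos\beta}2\Big)^{\ell+m}\Big(\frac{1\mp\cos\beta}2\Big)^{\ell-m}.$$
The set $\{|\cos\beta|\le1/2\}$ has Haar measure $1/2$. On it, these are binomial probabilities with parameter in $[1/4,3/4]$, so they are uniformly $O(\ell^{-1/2})$. For $y=4\kappa\lambda v_\ell$ and $\ell\ge\ell_0(\kappa)$, it follows that $\eta(D^\ell(R)y)=0$ on this set. On the other hand, $y$ has an entry of modulus $2\sqrt2\kappa\lambda$, so $\|\eta(y)\|\ge\lambda$. ∎

**Proof of the lower bound in (4).**

*Step 1: the filter.* Let $L\le\ell\le B$. Suppose that $\widehat f_\ell=b_\ell v$, where $v\in\{e_0,v_\ell\}$, $b_\ell$ is real and $|b_\ell|\ge a\ge24\kappa\lambda$. By (2), some high pass has $|h_\ell^\nu|\ge1/2$. Given an integer $1\le k\le\ell$ and $0<t\le a/(3\sqrt k)$, set
$$\widehat\phi_{\ell m}=(-1)^m\widehat\phi_{\ell,-m}=\frac t{h_\ell^\nu b_\ell}\qquad(1\le m\le k),$$
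and set the other entries to zero. These are the coefficients of a real function, and $\|\widehat\phi_\ell\|^2\le8/9$. The matrix $X_\ell^\nu$ has $k$ columns equal to $tv$. The choices at different degrees are independent, and we put $\widehat\phi_\ell=0$ at unused degrees.

If $v=v_\ell$ and $\ell\ge\ell_0$, take $k=1$ and $t=4\kappa\lambda$. By Lemma E.1(b), this degree contributes at least $\lambda^2/2$ to $\overline{\mathcal E}(f)$.

If $v=e_0$, take $k=\min\{\ell,\lfloor(a/(24\kappa\lambda))^2\rfloor\}$. Apply Lemma E.1(a) with $a/(3\sqrt k)\ge8\kappa\lambda$ in place of $a$. This degree contributes
$$k\,\delta_\ell(te_0)\gtrsim\min\{a^2,\lambda^2\ell k\}\gtrsim\min\{a^2,\lambda^2\ell^2\},\tag{15}$$
because either $k=\ell$ or $\lambda^2k\gtrsim a^2$.

*Step 2: the constants.* For $n\le L$, apply Lemma C.1 with $K=L$. Use part (b) if $L\ge\ell_0$ and $M(n,L)>Z(n,L)$, which forces $p<2$. Otherwise $M(n,L)\lesssim Z(n,L)$, and we use part (a). After decreasing $c_0$, either choice gives $|b_\ell|\ge c_0\tau_n$ at $c_0n$ or more degrees in $[L,2L]$. Put $c_2=24\kappa/c_0$ and $\lambda'=c_2\lambda$.

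*Step 3: $\lambda'>\tau_L$.* Let $n=n(\lambda')$. There is nothing to prove if $n=0$. Otherwise $c_0\tau_n\ge24\kappa\lambda$, so Step 1 applies to the signal of Step 2. Each selected degree contributes $\gtrsim\lambda^2$. Hence $\overline{\mathcal E}(f)\gtrsim n\lambda^2\asymp\Phi(\lambda')$.

*Step 4: $\lambda'\le\tau_L$.* Put
$$K_*=(\lambda')^{-2/(2r+3)},\qquad K=\max\big\{L,\lfloor\min\{K_*,B/2\}\rfloor\big\}.$$
Then $L\le K\le B/2$. Also $K^{-r-1/2}\ge\lambda'$: this is the hypothesis if $K=L$, and it follows from $K\le K_*$ otherwise.

Apply Lemma C.1(a) with $n=K$. Since $Z(K,K)=K^{4\gamma}$, it gives at least $c_0K$ degrees with $|b_\ell|\ge a:=c_0K^{-r-1/2}\ge24\kappa\lambda$. Summing (15) yields
$$\overline{\mathcal E}(f)\gtrsim\min\{K^{-2r},(\lambda')^2K^3\}.\tag{16}$$
Finally,
$$\tfrac12\min\{K_*,B/2\}\le K\le\max\{L,K_*\},\qquad K_*^{-2r}=(\lambda')^2K_*^3=(\lambda')^{4r/(2r+3)}.$$
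The right side of (16) is therefore $\gtrsim\Phi_0(\lambda')$. ∎

Since $\Phi_0(\tau_L)=L^{-2r}$, the last assertion of Theorem 2.1 follows as well.

The derivation of (16) with $K=L$ and $\lambda'=L^{-r-1/2}$ does not use $r>0$. If $r\le0$, it gives an error $\gtrsim1$ at every scale $J_0$. This proves the necessity claimed in Section 2.3.

## F. Error Bound for Multi-Layer Networks

*Proof of Theorem 2.2.* Both versions of Shr are 1-Lipschitz and fix zero. By (2), the same holds for each layer (6). Hence $\|F_\ell(y)\|\le\|y\|$.

Replacing Shr by the identity turns each layer into a linear equivariant contraction. Since $\sum_{\nu\ge1}|h_\ell^\nu|\le\sqrt3$, this changes the output of a layer by at most $\sqrt6\,\lambda(2\ell+1)$. By telescoping, $F_\ell$ is uniformly within $\sqrt6\,Q\lambda(2\ell+1)$ of an equivariant map. Thus
$$\|F_\ell(D^\ell(R)\widehat f_\ell)-D^\ell(R)F_\ell(\widehat f_\ell)\|\le2\min\{\|\widehat f_\ell\|,\sqrt6\,Q\lambda(2\ell+1)\}.$$
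The left side vanishes for $\ell\le L/4$. The second inequality in (13), at level $Q\lambda$, gives the upper bound.

For the lower bound, take $W^\nu_\ell=\widehat\phi_\ell^{\,\dagger}$ in the first layer and $W^\nu_\ell=I$ in all later layers. For $L\le\ell\le B$, we then have $F_\ell(y)=\eta_\ell(y\,\widehat\phi_\ell^{\,\dagger})$, where $\eta_\ell$ is the $Q$-fold iterate of
$$\zeta_\ell(z)=\sum_{\nu\ge1}h_\ell^\nu\,\mathrm{Shr}(h_\ell^\nu z).$$
Depending on the version, $|\mathrm{Shr}(z)|$ is the distance from $z$ to the disc of radius $\lambda$ or to the square $[-\lambda,\lambda]^2$. In both cases it is at most $(|z|-\lambda)_+$. With (2), this gives
$$|\zeta_\ell(z)|\le(|z|-\lambda)_+,\qquad|\zeta_\ell(z)-z|\le\sqrt6\,\lambda .$$
So $\eta_\ell$ satisfies (3) with level $Q\lambda$ and $\kappa=\sqrt6$. Appendix E treats each degree separately, with constants that are uniform over all such rules. Its argument applies with the selected window replaced by $1$ and $\eta$ replaced by $\eta_\ell$. It gives $\sup\overline{\mathcal E}_Q(f)\gtrsim\Phi(cQ\lambda)$. ∎
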